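# Superlinearly Many Near-Optimal Local Maxima in Generalized Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The objective $g$ of a generalized linear fractional program is a signed sum of $p$ products of real powers of affine ratios, with $T$ ratios in all. Jiao and Shang bound the complexity of their branch-and-bound algorithm by counting the cells needed to make the relaxation gap at most $\varepsilon$ everywhere. In one variable, $1+2T\max|g|/\varepsilon$ cells suffice for each special case that they list. We show that no bound linear in $T$ holds for the general problem. For every power of two $p\ge 64$ and every positive multiple $T$ of $2p\log_2p$, we construct a univariate objective with $|g|\le1$ that falls from almost $1$ to almost $-1$ at least $T\sqrt{\log_2p}/16$ times. Hence, for a fixed number $N$ of variables, with $p$ and the exponents unrestricted, there can be $\Omega(T^N(\log T)^{N/2})$ strict local maximizers within any prescribed tolerance of the optimum. As many convex cells are needed to reduce the gap to $\max|g|/N$ everywhere, whichever concave overestimators are used. The construction also gives, for $s\ge2\log_2p$, a family of $p$ polynomials of degree at most $s$ whose upper envelope has $\Omega(ps\sqrt{\log p})$ breakpoints.

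**Keywords** Generalized linear fractional programming · Global optimization · Lower bound · Local maximizer · Upper envelope

**Mathematics Subject Classification** 90C26 · 90C32 · 26C10

## 1 Introduction

We study the generalized linear fractional programming problem

$$
(\mathrm{GLFP}):\quad \max_{x\in D}\ g(x)=\sum_{j=1}^p\alpha_j\prod_{t=1}^{T_j}\left(\frac{c_{jt}^\top x+d_{jt}}{e_{jt}^\top x+f_{jt}}\right)^{\gamma_{jt}}.
$$

Here $D\subset\mathbb R^N$ is a nonempty polytope on which all numerators and denominators are positive, $T_j\ge1$, and the $\alpha_j$ and $\gamma_{jt}$ are real. We write $T=\sum_jT_j$ and $\|g\|=\max_D|g|$.

Jiao and Shang [1] solve GLFP by branch-and-bound. They write each product as the exponential of a sum of logarithms and linearize these two levels in turn. Their Theorems 4–6 estimate the gap on a rectangle by a constant $\lambda$ times the sum of its edge lengths. They then count the rectangles needed to make the gap at most $\varepsilon$ everywhere, which gives $O((\lambda/\varepsilon)^N)$ iterations on a fixed box. The constant $\lambda$ depends on all the numerical data.

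To measure how far such a count can be improved, let $\nu(g,\varepsilon)$ be the least number of convex subsets of $D$, called cells, that cover $D$ and each carry a concave function $\ell$ with

$$
g\le \ell\le g+\varepsilon .
$$

No choice of concave relaxation or branching rule can bring this kind of count below $\nu(g,\varepsilon)$. The quantity does not bound the running time of every branch-and-bound method, since a node can be discarded while its gap is still large.

The special cases listed in Ref. [1] are linear multiplicative, generalized linear multiplicative, linear sum-of-ratios and generalized polynomial problems. For $N=1$ all of them satisfy

$$
\nu(g,\varepsilon)\le 1+2T\|g\|/\varepsilon, \tag{1}
$$

and so does every instance whose coefficients $\alpha_j$ have one sign (Sect. 4). A univariate objective is described by at most $6T$ real numbers. It is therefore natural to expect (1), with some other constant, for all of GLFP.

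Earlier work on real zeros does not decide this question. Avendaño [2] proved a linear bound for the zeros of a sparse bivariate polynomial on a line. The Wronskian method of Voorhoeve and van der Poorten [3] and of Koiran, Portier and Tavenas [4] gives $O(p^2T)$ zeros for a nonzero univariate GLFP objective. The real $\tau$-conjecture has recently been disproved [5], but it concerns sparse factors of arbitrary degree, whereas ours are affine.

The closest superlinear examples that we know concern envelopes. Wiernik and Sharir [6] constructed $p$ segments whose envelope has $\Omega(p\,\alpha(p))$ pieces, where $\alpha(\cdot)$ is the inverse Ackermann function; see also Ref. [7]. Abstract Davenport–Schinzel sequences of growing order can be much longer [8], but those constructions do not supply polynomials of the corresponding degree.

This paper shows that (1) fails for GLFP, whatever constant replaces 2. The main results are as follows.

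- For $p\ge64$ a power of two and $T$ a positive multiple of $2p\log_2p$, a univariate objective can perform $T\sqrt{\log_2p}/16$ oscillations of almost full amplitude (Theorem 1). As $p$ grows, this exceeds every constant multiple of the number of parameters.
- For fixed $N$ and unrestricted $p$, both the number of near-optimal strict local maximizers and $\nu(g,\|g\|/N)$ can be $\Omega(T^N(\log T)^{N/2})$ (Theorem 2).
- The upper envelope of $p$ polynomials of degree at most $s$ can have $\Omega(ps\sqrt{\log p})$ breakpoints when $s\ge2\log_2p$ (Theorem 3).

To our knowledge, these are the first lower bounds for such sums, or for envelopes of univariate polynomials, that exceed the number of parameters by a power of its logarithm.

Section 2 gives the construction, and Sect. 3 derives the lower bounds. Section 4 proves (1) and an upper bound for the general univariate problem. Section 5 contains concluding remarks.

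## 2 Two-Level Construction

We pass through the two levels of Ref. [1] in reverse order. First we build a signed sum of exponentials of polynomials. Then we replace each polynomial by a sum of logarithms.

Throughout Sects. 2 and 3, $q\ge6$ and $b\ge1$ are integers, and

$$
p=2^q,\quad s=2bq,\quad T=ps,\quad k=\lfloor\sqrt q/2\rfloor,\quad r=2k,\quad K=kT/4. \tag{2}
$$

Since $q\ge6$, we have

$$
(r+1)^2\le(\sqrt q+1)^2\le2q,\qquad r+2\le q,\qquad K\ge\tfrac1{16}T\sqrt{\log_2p}. \tag{3}
$$

The $p$ terms are indexed by the vertices $\sigma\in\{0,1\}^q$ of a cube. We write $|\sigma|=\sum_l\sigma_l$. If $\sigma_i=0$, then $\sigma^i$ denotes the neighbor obtained by changing $\sigma_i$ to $1$. Using a cube to give each of $p$ objects $\log_2p$ partners is a familiar device, for example in the elementary lower bound for unit distances [9].

The idea is easiest to see for $b=1$. Each edge of the cube receives its own short interval, on which the two terms at its ends nearly cancel and their difference changes sign $r$ times. Thus each term takes part in $qr$ sign changes. We shall arrange this with polynomials of degree only $O(q+r^2)$.

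### 2.1 An equioscillating profile

The first lemma is the classical alternation property of weighted Chebyshev polynomials.

**Lemma 1** *There are a real polynomial $F$ of degree $r$ and points $v_0<\dots<v_r$ such that $\psi(v)=F(v)e^{-v^2}$ satisfies $|\psi|\le1$ on $\mathbb R$ and $\psi(v_l)=(-1)^l$ for $0\le l\le r$.*

**Proof** Choose a monic $F$ of degree $r$ that minimizes the norm $\sup_v|F(v)|e^{-v^2}$. The supremum is attained on a compact set $X$ that contains no zero of $F$.

Suppose that $F$ has fewer than $r$ sign changes along $X$. Then some polynomial $P$ of degree less than $r$ satisfies $PF>0$ on a compact neighborhood of $X$. Outside this neighborhood, $|F(v)|e^{-v^2}$ is bounded away from its maximum. Hence $F-\omega P$ has smaller norm for small $\omega>0$, a contradiction.

So $X$ contains $r+1$ points at which the signs alternate. Multiplying $F$ by a suitable constant completes the proof. ∎

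### 2.2 Interpolation along the edges of a cube

Choose $bq$ distinct points of $(0,1)$, called nodes, and divide them into $q$ groups of size $b$. Let $w_i(x)$ be the monic polynomial of degree $b$ whose zeros form group $i$, and let $W=w_1\cdots w_q$.

The next lemma is the source of the saving. It prescribes differences in all $q$ directions, yet its degree bound does not involve $q$.

**Lemma 2** *For $1\le i\le q$, let $\varphi_i(\sigma)$ be a polynomial of total degree at most $r$ in the variables $\sigma_l$, $l\ne i$, with coefficients in $\mathbb R[x,h]$. Then there are $R_\sigma\in\mathbb R[x,h]$, $\sigma\in\{0,1\}^q$, of degree less than $b(r+1)^2$ in $x$, such that*

$$
R_{\sigma^i}-R_\sigma\equiv \varphi_i(\sigma)\pmod{w_i^{\,r+1}}\qquad\text{whenever }\sigma_i=0. \tag{4}
$$

**Proof** Put $\sigma_S=\prod_{l\in S}\sigma_l$. Since $\sigma_l^2=\sigma_l$ on the cube, we can write

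$$
\varphi_i(\sigma)=\sum_{S\not\ni i,\ |S|\le r}\varphi_{i,S}(x,h)\,\sigma_S .
$$

Let $J\subseteq\{1,\dots,q\}$ with $1\le|J|\le r+1$. The $w_i$ are pairwise coprime. Applying the Chinese remainder theorem to the coefficient of each power of $h$, we obtain $B_J\in\mathbb R[x,h]$ with

$$
B_J\equiv \varphi_{i,J\setminus\{i\}}\pmod{w_i^{\,r+1}}\quad(i\in J),\qquad \deg_xB_J<|J|\,b(r+1).
$$

Set $R_\sigma=\sum_JB_J\sigma_J$. This has the required degree. If $\sigma_i=0$, then

$$
R_{\sigma^i}-R_\sigma=\sum_{J\ni i}B_J\,\sigma_{J\setminus\{i\}}\equiv \varphi_i(\sigma)\pmod{w_i^{\,r+1}},
$$

which is (4). ∎

### 2.3 The exponential level

Fix a tolerance $\theta>0$. Choose $\rho>\max_l|v_l|$ so that $|\psi(v)|\le\theta/p$ for $|v|\ge\rho$. For a parameter $L>0$, put

$$
Y_\sigma(x)=\sum_{l=1}^q\sigma_lL^l\,w_l(x)^{r+2}.
$$

Let $\xi$ be a node of group $i$, and let $\sigma\ne\tau$ be vertices with $\sigma_i=\tau_i=0$. Since $w_l(\xi)\ne0$ for $l\ne i$, the difference $Y_\sigma(\xi)-Y_\tau(\xi)$ is a nonconstant polynomial in $L$. We may therefore fix $L$ so large that

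$$
|Y_\sigma(\xi)-Y_\tau(\xi)|>2\rho \tag{5}
$$

for all such $\xi,\sigma,\tau$.

For a node $\xi$ of group $i$, define

$$
G_\xi(u)=\sum_{\sigma:\ \sigma_i=0}(-1)^{|\sigma|}\,\psi\big(u-Y_\sigma(\xi)\big).
$$

By (5), each $u$ is within distance $\rho$ of at most one of the centers $Y_\sigma(\xi)$ in this sum. Hence, for $\sigma_i=0$ and $0\le l\le r$,

$$
\sup_{u\in\mathbb R}|G_\xi(u)|\le1+\theta,\qquad \big|G_\xi(Y_\sigma(\xi)+v_l)-(-1)^{|\sigma|+l}\big|\le\theta. \tag{6}
$$

Write $F(v)=\sum_{m=0}^rF_mv^m$. With $\sigma_i$ set equal to $0$, let

$$
\varphi_i(\sigma)=\sum_{m=0}^rF_m\,h^{r-m}(W-hY_\sigma)^m=h^rF\!\left(\frac Wh-Y_\sigma\right).
$$

Since $Y_\sigma$ is linear in $\sigma$, Lemma 2 applies and gives polynomials $R_\sigma(x,h)$. For $0<h\le1$, define

$$
Z_\sigma(x)=-\left(\frac{W(x)}h-Y_\sigma(x)\right)^2+hR_\sigma(x,h),\qquad
E_h(x)=h^{-r-1}\sum_{\sigma\in\{0,1\}^q}(-1)^{|\sigma|+1}e^{Z_\sigma(x)}.
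$$

By (3),

$$
\deg Z_\sigma\le\max\{2bq,\ 2b(r+2),\ b(r+1)^2\}=s. \tag{7}
$$

**Lemma 3** *There are $C,h_0>0$ with the following property. If $0<h\le h_0$, $x\in[0,1]$, and $\xi$ is a node nearest to $x$, then*

$$
\big|E_h(x)-G_\xi(W(x)/h)\big|\le Ch .
$$

**Proof** All implied constants below are independent of $x\in[0,1]$ and $h\in(0,1]$. Let $\xi$ belong to group $i$, and put $u=W(x)/h$ and $U=1+|u|$.

The distance from $x$ to every other node is at least half the smallest distance between nodes. Hence $|x-\xi|=O(|W(x)|)$, and so

$$
|x-\xi|=O(hU),\qquad w_i(x)=O(hU). \tag{8}
$$

Fix $\sigma$ with $\sigma_i=0$, and let $y=Y_\sigma(\xi)=Y_{\sigma^i}(\xi)$. For $\tau\in\{\sigma,\sigma^i\}$ we have both $Y_\tau(x)=O(1)$ and $Y_\tau(x)=y+O(hU)$. Also, $R_\tau$ is bounded on $[0,1]^2$. Therefore

$$
Z_\tau(x)=-(u-y)^2+O(hU^2),\qquad \tau\in\{\sigma,\sigma^i\}. \tag{9}
$$

By (4), there is a polynomial $Q(x,h)$ such that

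$$
Z_{\sigma^i}-Z_\sigma=L^iw_i^{\,r+2}\,(2u-Y_\sigma-Y_{\sigma^i})+h^{r+1}F(u-Y_\sigma)+h\,w_i^{\,r+1}Q .
$$

By (8), the first and third terms are $O(h^{r+2}U^{r+3})$. The mean value theorem gives $F(u-Y_\sigma(x))=F(u-y)+O(hU^r)$. Thus

$$
Z_{\sigma^i}(x)-Z_\sigma(x)=h^{r+1}\big(F(u-y)+O(hU^{r+3})\big). \tag{10}
$$

Now apply the mean value theorem to the exponential. By (9) and (10), there is a constant $C_1$ such that

$$
h^{-r-1}\big(e^{Z_{\sigma^i}(x)}-e^{Z_\sigma(x)}\big)=e^{-(u-y)^2+\zeta}\big(F(u-y)+O(hU^{r+3})\big),\qquad|\zeta|\le C_1hU^2 .
$$

Since $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$, the right side differs from $\psi(u-y)$ by

$$
O\big(h\,U^{r+3}e^{-(u-y)^2+C_1hU^2}\big).
$$

When $C_1h\le1/2$, this is $O(h)$ uniformly in $u\in\mathbb R$.

Finally, the pairs $\{\sigma,\sigma^i\}$ with $\sigma_i=0$ partition the cube. Each contributes $(-1)^{|\sigma|}h^{-r-1}(e^{Z_{\sigma^i}}-e^{Z_\sigma})$ to $E_h$. Summing over the pairs proves the lemma. ∎

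### 2.4 The logarithmic level

**Lemma 4** *Let $Z$ be a real polynomial of degree at most $s$. There are integers $\gamma_1(n),\dots,\gamma_s(n)$ such that*

$$
Z(0)+\sum_{t=1}^s\gamma_t(n)\ln\left(1+\frac{tx}n\right)\longrightarrow Z(x)
$$

*uniformly on $[0,1]$ as the integer $n$ tends to infinity.*

**Proof** Write $Z(x)=\sum_{l=0}^sz_lx^l$. The Vandermonde system

$$
\sum_{t=1}^s\gamma_t\,t^l=(-1)^{l-1}\,l\,z_l\,n^l,\qquad l=1,\dots,s,
$$

has a real solution with $\gamma_t=O(n^s)$. For this solution, the Taylor polynomial of degree $s$ of $\sum_t\gamma_t\ln(1+tx/n)$ equals $Z(x)-Z(0)$. The remainder on $[0,1]$ is $O(n^s\cdot n^{-s-1})=O(1/n)$. Rounding each $\gamma_t$ to an integer adds an error of at most $\sum_tt/n$. ∎

## 3 Lower Bounds

### 3.1 Oscillation of the objective

**Theorem 1** *Let the parameters be as in (2), and let $0<\eta<1$. There are a positive integer $n$, rational numbers $\alpha_j$ and integers $\gamma_{jt}$ such that*

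$$
g(x)=\sum_{j=1}^p\alpha_j\prod_{t=1}^s\left(\frac{tx+n}{n}\right)^{\gamma_{jt}} \tag{11}
$$

*satisfies $|g|\le1$ on $[0,1]$, and*

$$
g(x_l^+)>1-\eta,\qquad g(x_l^-)<-1+\eta\qquad(l=1,\dots,K)
$$

*at some points $x_1^+<x_1^-<\dots<x_K^+<x_K^-$ of $[0,1]$. Here $K\ge T\sqrt{\log_2p}/16$.*

**Proof** Carry out the construction of Sect. 2.3 with a rational $\theta\in(0,\eta/6)$.

Every node $\xi$ is a simple zero of $W$. Choose disjoint open intervals $I_\xi\subset(0,1)$ around the nodes so that, on $I_\xi$, the nearest node is $\xi$ and $W$ is strictly monotone. Let $\xi$ be in group $i$. For small $h$, the image of $I_\xi$ under $W/h$ contains all the intervals

$$
[Y_\sigma(\xi)-\rho,\ Y_\sigma(\xi)+\rho],\qquad\sigma_i=0 .
$$

Denote their preimages in $I_\xi$ by $I_{\xi,\sigma}$. By (5), these intervals are pairwise disjoint. Their total number, over all nodes, is $bq\,2^{q-1}=T/4$.

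Fix such an $h\le h_0$ with $Ch\le\theta$. Lemma 3 and (6) give $|E_h|\le1+2\theta$ on $[0,1]$. They also show that, at the $2k+1$ points of $I_{\xi,\sigma}$ defined by

$$
W(x)/h=Y_\sigma(\xi)+v_l,\qquad l=0,\dots,r, \tag{12}
$$

the values of $E_h$ are within $2\theta$ of $1$ and $-1$ alternately.

In each interval, discard the leftmost or the rightmost of these points so that the remaining signs read $+,-,\dots,+,-$. This leaves $k$ pairs per interval, and $kT/4=K$ pairs in all.

With $h$ fixed, (7) allows us to apply Lemma 4 to every $Z_\sigma$, using one large $n$. Approximate the coefficients $\pm h^{-r-1}e^{Z_\sigma(0)}$ by rationals. We obtain a function $\tilde g$ of the form (11) with $|\tilde g-E_h|\le\theta$ on $[0,1]$.

Then $g=\tilde g/(1+3\theta)$ satisfies $|g|\le1$. At the selected points it has the required signs, and

$$
|g|\ge\frac{1-3\theta}{1+3\theta}\ge1-6\theta>1-\eta .
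$$

The bound on $K$ is (3). ∎

### 3.2 Local maximizers and relaxation cells

A feasible point is called $\delta$-optimal if its value is within $\delta$ of the global maximum.

**Theorem 2** *Let $N\ge1$ and $0<\delta\le1/2$, and let the parameters be as in (2). There is a GLFP instance on $[0,1]^N$ with rational data, $Np$ products and $NT$ ratios whose objective $\hat g$ satisfies $\|\hat g\|\le N$ and has the following properties.*

*(i) It has $K^N$ strict local maximizers that are $\delta$-optimal and lie in distinct connected components of the set of $\delta$-optimal points.*

*(ii) $\nu(\hat g,\|\hat g\|/N)\ge\nu(\hat g,1)\ge K^N$.*

*In particular, for fixed $N$ and all large $T'$, both counts are $\Omega\big((T')^N(\log T')^{N/2}\big)$ for some instance with at most $T'$ ratios.*

**Proof** Take $g$ from Theorem 1 with $\eta=\delta/N$, and put $x_0^-=0$. Let $a_l$ maximize $g$ on $[x_{l-1}^-,x_l^-]$, for $l=1,\dots,K$. Then $g(a_l)>1-\eta$, so $a_l$ is none of $x_1^-,\dots,x_K^-$. Hence $a_l$ is a local maximizer on $[0,1]$. It is strict because $g$ is a nonconstant rational function.

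Let $\hat g(z)=g(z_1)+\dots+g(z_N)$. Each point of $A=\{a_1,\dots,a_K\}^N$ is a strict local maximizer with value greater than $N-\delta$. Since $\hat g\le N$, these points are $\delta$-optimal.

Any two points of $A$ are separated by a hyperplane $z_i=x_l^-$ with $l\ge1$. On this hyperplane, $\hat g<N-2+\delta$. Every $\delta$-optimal point has value greater than $N-2\delta\ge N-2+\delta$, so the hyperplane contains no such point. This proves (i).

Suppose that a convex cell contains two points of $A$, and let $\ell\ge\hat g$ be concave on it. Then $\ell>N-\delta$ on the segment joining the two points. Where this segment crosses a separating hyperplane,

$$
\ell-\hat g>2-2\delta\ge1 .
$$

Thus a cell with gap at most $1$ contains at most one point of $A$. This proves (ii).

For the last statement, take $b=1$ and the largest $q$ with $2Nq2^q\le T'$. Then $T=\Theta(T')$ and $q=\Theta(\log T')$, and (3) applies. ∎

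**Remark 1** The proof of (ii) uses only the points of $A$. The bound therefore holds even if the cells are required to cover only the $\delta$-optimal points.

### 3.3 Upper envelopes of polynomials

**Theorem 3** *With the parameters (2), there are $p$ real polynomials of degree at most $s$ whose upper envelope on $[0,1]$ has at least $ps\sqrt{\log_2p}/8$ breakpoints.*

**Proof** Take the polynomials $Z_\sigma$ and let $h$ tend to $0$. Consider the point (12) of $I_{\xi,\sigma}$ with index $l$, where $\xi$ is in group $i$.

By (9), the values of $Z_\sigma$ and $Z_{\sigma^i}$ at this point tend to $-v_l^2>-\rho^2$. By (5) and (9), the value of every other $Z_\tau$ tends to a limit smaller than $-\rho^2$. By (10), the difference $Z_{\sigma^i}-Z_\sigma$ has sign $(-1)^l$ for small $h$.

Thus, for small $h$, the unique largest polynomial alternates between $Z_{\sigma^i}$ and $Z_\sigma$ along the $r+1$ points (12). Each of the $T/4$ intervals $I_{\xi,\sigma}$ contains at least $r$ breakpoints. The total is at least $rT/4=2K$, and (3) completes the proof. ∎

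For arbitrary $p\ge64$ and $s\ge2\log_2p$, take $q=\lfloor\log_2p\rfloor$ and $b=\lfloor s/(2q)\rfloor$, and add constant polynomials below the envelope. This gives $\Omega(ps\sqrt{\log p})$ breakpoints.

## 4 Upper Bounds in One Variable

In this section $N=1$, and $p$ and $T$ are arbitrary. Let $V(g)=\int_D|g'|$ be the total variation. Divide $D$ into intervals of variation at most $\varepsilon$, and use the maximum of $g$ on each as the overestimator. This gives

$$
\nu(g,\varepsilon)\le1+V(g)/\varepsilon. \tag{13}
$$

We use the following result of Ref. [4]. Let $\phi_1,\dots,\phi_m$ be linearly independent real analytic functions on an interval, and let $n_l$ be the number of distinct zeros of the Wronskian of $\phi_1,\dots,\phi_l$. Then $\phi_1+\dots+\phi_m$ has at most $m-1+2\sum_{l=1}^mn_l$ distinct zeros on the interval.

**Theorem 4** *Every univariate GLFP objective satisfies $V(g)\le10p^2T\|g\|$. Moreover, $V(g)\le2T\|g\|$, and hence (1) holds, in each of the following cases:*

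*(i) all exponents equal $1$;*

*(ii) $g(x)=\sum_{j=1}^p\alpha_jx^{\gamma_j}$ and $D\subset(0,\infty)$;*

*(iii) all $\alpha_j$ have the same sign.*

**Proof** We may assume that $g$ is nonconstant and all $\alpha_j$ are nonzero.

In case (i), $g$ is a quotient of polynomials of degree at most $T$, so it takes each value at most $T$ times. In case (ii), Descartes' rule for real exponents shows that it takes each value at most $p\le T$ times. In both cases,

$$
V(g)=\int_{-\|g\|}^{\|g\|}\#\{x\in D:g(x)=y\}\,dy\le2T\|g\|.
$$

In general, let $g_j$ be the $j$th term of $g$, and let $Q_j$ be the product of its numerators and denominators. Then $Q_j>0$ on $D$, $\deg Q_j\le2T_j$, and $P_{j1}=Q_jg_j'/g_j$ is a polynomial of degree less than $2T_j$. So $g_j$ has at most $2T_j$ monotone pieces. Since $g_j$ has constant sign, $V(g_j)\le2T_j\|g_j\|$. In case (iii) we have $\|g_j\|\le\|g\|$, and summing over $j$ gives the claim.

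For the general bound, induction gives $g_j^{(l)}=g_jP_{jl}/Q_j^{\,l}$, where

$$
P_{j,l+1}=Q_jP_{jl}'-lQ_j'P_{jl}+P_{j1}P_{jl},\qquad\deg P_{jl}\le2lT_j .
$$

Write $g'$ as a linear combination, with nonzero coefficients, of $m\le p$ linearly independent functions among the $g_j'$. In the Wronskian of the first $l$ of them, multiply the column belonging to $g_j'$ by $Q_j^{\,l}/g_j$. The determinant becomes a polynomial of degree at most $2lT$. It is nonzero because the functions are analytic and linearly independent.

By the cited result, $g'$ has at most $p-1+2Tp(p+1)$ zeros. Thus $g$ has at most $5p^2T$ monotone pieces, each of variation at most $2\|g\|$. ∎

**Remark 2** Let $\kappa(p)$ be the supremum of $V(g)/(T\|g\|)$ over nonzero univariate objectives with at most $p$ products. The function in Theorem 1 has $V(g)\ge2(2K-1)(1-\eta)$. Letting $b\to\infty$ and $\eta\to0$, we obtain

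$$
\left\lfloor\tfrac12\sqrt{\log_2p}\right\rfloor\le\kappa(p)\le10p^2\qquad(p\ge64).
$$

The following example shows that (1) has the right order in both $T$ and $\varepsilon$ for generalized polynomials. In particular, for $N=1$ the first power of $1/\varepsilon$ in the count of Ref. [1] cannot be lowered if the constant is to depend only on $T$ and $\|g\|$.

**Example 1** Let $T\ge3$ and $0<\varepsilon\le1/2$. Let $P$ be the Chebyshev polynomial of degree $T-1$ for the interval $[1/2,1]$, and put $g(x)=P(x^{1/n})$ on $[2^{-n},1]$. Then $g$ has at most $T$ terms and $\|g\|=1$.

The polynomial $P$ decreases from $1$ to $-1$ on at least $\lfloor(T-1)/2\rfloor$ disjoint intervals. On each, mark the $\lfloor1/\varepsilon\rfloor+1\ge3$ points where $P=1,1-2\varepsilon,1-4\varepsilon,\dots$.

Let $z_1<z_2<z_3$ be consecutive marks on one interval, and put $x_i=z_i^n$. Then $x_2=(1-\omega)x_1+\omega x_3$ with $0<\omega\le(z_2/z_3)^n$. Choose $n$ so large that $\omega<1/4$ for all such triples. Every concave overestimator on $[x_1,x_3]$ satisfies

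$$
\ell(x_2)\ge(1-\omega)g(x_1)+\omega g(x_3)=g(x_2)+2\varepsilon-4\varepsilon\omega>g(x_2)+\varepsilon .
$$

A cell with gap at most $\varepsilon$ therefore contains the images of at most two marks from any one interval. Being convex, it contains at most four images in all. Hence

$$
\nu(g,\varepsilon)\ge\frac{\lfloor(T-1)/2\rfloor}{4\varepsilon}.
$$

## 5 Concluding Remarks

In one variable, the number of cells needed for a uniform gap $\varepsilon$ is $O(1+T\|g\|/\varepsilon)$ for the special cases listed in Ref. [1], for coefficients of one sign, and for each fixed number of products. For the full problem this is false. In fixed dimension $N$, even at the fixed relative gap $1/N$, the count can exceed $T^N$ by a factor of order $(\log T)^{N/2}$. The same holds for the number of near-optimal local maximizers.

The examples are asymptotic and use very large exponents and coefficients, so they say little about instances of the size tested in Ref. [1]. We have not determined the true order of $\kappa(p)$, which lies between $\sqrt{\log p}$ and $p^2$. The square root comes from the degree bound $b(r+1)^2$ in Lemma 2.
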